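# Valve Curvature and Optimal Worst-Case Transients of Decentralized PI-control in Resource Sharing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast decentralized anti-windup PI-controllers bring stable first-order agents, coupled through an M-matrix, to their optimal weighted 1-norm cost. The excess cost is measured in the worst case over networks of every size. Local data are uniformly bounded, the weights are normalized and make the coupling column-dominant, and the disturbance drifts at rate at most $\delta$. Under the known local tuning rules and with linear saturating valves, the exact order at time $t$ is $t^{-1/2}+\delta^{1/3}$. No finite-order linear time-invariant law common to the agents has a better order, whatever its anti-windup. We then give the valves a common $C^2$ characteristic of positive slope. The same PI-controllers achieve $t^{-1}+\delta^{1/2}$ if and only if its curvature vanishes nowhere. This order is optimal among decentralized controllers of uniformly bounded gain, including nonlinear and time-varying ones that know the network. No common linear time-invariant law that stabilizes all ring networks attains it, even with infinite order.

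## 1 Introduction

This paper concerns agents that compete for a limited resource, such as buildings on a district heating grid. We use the model of Agner, Hansson, Kergus, Rantzer, Tarbouriech and Zaccarian [1],

$$\dot x=-Ax+Bv+w,\qquad v\in[-1,1]^n. \tag{1}$$

The entry $x_i$ is the control error of agent $i$, $v_i$ is the opening of its valve, and $w$ is a disturbance. The matrix $A$ is diagonal and the M-matrix $B$ describes the competition.

In [1] it was shown that locally tuned anti-windup PI-controllers globally stabilize an equilibrium of (1) that minimizes a cost $\sum_i\gamma_i|x_i|$. This was extended to nonlinear interconnections in [2], and a coordinating anti-windup scheme was studied in [3]. These results are asymptotic. The transient response and slowly varying disturbances are left as open questions in [1]. Since the tuning rules involve neither $n$ nor $B$, we ask for performance guarantees that are also independent of the network, and for the best such guarantee that decentralized control can give.

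The answer depends on the shape of the valve. With a linear valve, the worst-case time to reach an excess cost $\varepsilon$ has order $\varepsilon^{-2}$, and the tolerable drift has order $\varepsilon^{3}$. With a curved valve, for instance an equal-percentage one, the orders become $\varepsilon^{-1}$ and $\varepsilon^{2}$. No decentralized controller of uniformly bounded gain improves on these. The curve can be implemented in software and needs no additional state, communication or model.

Two classical ideas lie behind the upper bounds. The first is the square-root rate for averaged nonexpansive maps, due to Baillon and Bruck [4] and Cominetti, Soto and Vaisman [5], with a continuous-time version in [6]. The closed loop is nonexpansive in the weighted 1-norm used as a Lyapunov function in [2], so the upper bound $t^{-1/2}$ for constant $w$ is an instance of that theory. Halpern's iteration improves the rate for nonexpansive maps to $1/t$ [7], but it uses an anchor whose weight depends on the time since the start. Our controller is time-invariant.

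The second idea is that nonlinearity can force time derivatives to decay like $1/t$. It goes back to Oleinik's one-sided estimate [8], to Bénilan and Crandall [9], and to Crandall and Pierre [10], who treat unforced equations $\dot u+B\varphi(u)=0$. These results do not cover our loop. In the version with forcing in [11], the bound contains the time average of the norm of the forcing, which does not decay under a constant load. Our loop also has two states per agent, and its saturation destroys convexity. Our main technical contribution is a one-sided estimate that tolerates loads, integrator dynamics and windup, and needs only column dominance.

The lower bounds use directed rings, whose fragility is studied in [12], and a finite propagation argument in the manner of [13].

Section 2 defines the problem and Section 3 states the results. Section 4 shows the effect of curvature in a simple case. Sections 5 to 8 contain the proofs, and Section 9 concludes.

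*Notation:* We write $y_+=\max(y,0)$, $y_-=\max(-y,0)$, $\operatorname{sat}(u)=\max(-1,\min(1,u))$ and $\operatorname{dz}(u)=u-\operatorname{sat}(u)$. An M-matrix has non-positive off-diagonal entries and eigenvalues with positive real part. The letters $C$ and $c$ denote positive constants that may change between lines. They never depend on $n$, $B$, the weights, the disturbance, $t$ or $\delta$.

## 2 Problem Data and Considered Controllers

Each agent runs the controller of [1], followed by a valve characteristic $\phi$:

$$\dot z_i=x_i+s_i\operatorname{dz}(u_i),\qquad u_i=-p_ix_i-r_iz_i,\qquad v_i=\phi(\operatorname{sat}(u_i)). \tag{2}$$

**Assumption 1.** The function $\phi\in C^2([-1,1])$ satisfies $\phi(\pm1)=\pm1$ and $\phi'>0$. Its inverse is denoted by $\psi$.

The linear valve $\phi(u)=u$ gives the saturated loop of [1]. The equal-percentage valve $\phi(u)=(e^u-\cosh1)/\sinh 1$ has $\phi''>0$.

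Fix a number $b\ge1$ and a nonempty compact set $\mathcal P$ of positive tuples $(a,p,r,s)$ that satisfy the tuning rules of [1], namely $r<ap$ and $ps<1$.

**Assumption 2.** The number of agents is arbitrary, and the following hold.

1. $A=\operatorname{diag}(a_i)$ and $(a_i,p_i,r_i,s_i)\in\mathcal P$ for all $i$.
2. $B$ is an M-matrix with $B_{ii}\le b$.
3. The weights $\gamma_i>0$ sum to one, and $\eta_i=\gamma_i/a_i$ satisfy $\sum_{i\ne j}\eta_i|B_{ij}|<\eta_jB_{jj}$ for all $j$.
4. $w$ is $C^1$, with $|w_i|\le b$ and $|\dot w_i|\le\delta$.
5. $|x_i(0)|\le b$ and $|r_iz_i(0)|\le b$.

With $\Gamma=\operatorname{diag}(\gamma_i)$, item 3 says that $\Gamma A^{-1}B$ is strictly column-dominant. This is the hypothesis of the optimality theorem in [1], and every M-matrix admits such weights. No margin of dominance is required.

The optimal equilibrium cost and the excess cost are

$$J(w)=\min_{v\in[-1,1]^n}\|\Gamma A^{-1}(Bv+w)\|_1,\qquad G(t)=\|\Gamma x(t)\|_1-J(w(t)).$$

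We let $E_\phi(t,\delta)$ be the supremum of $G(t')$ over all $t'\ge t$ and all loops (1)–(2) that satisfy Assumption 2.

Other controllers will be tested on a smaller family. Fix $a>0$. A *test problem* has $A=aI$, $\gamma_i=1/n$, $x(0)=0$, a $C^1$ disturbance with $|w_i|\le1$ and $|\dot w_i|\le\delta$, and

$$(Bv)_i=v_i-\rho v_{i-1},\qquad 0\le\rho<1.$$

Here $v_0=v_n$ (a ring) or $v_0=0$ (a path). For a given control strategy, $E^0(t,\delta)$ is the supremum of $G(t')$ over all $t'\ge t$ and all test problems. Both $E_\phi$ and $E^0$ are non-increasing in $t$ and non-decreasing in $\delta$.

**Definition 1.** A strategy is *linear with transfer function $K$* if, on every test problem, each agent applies $v_i=-Kx_i$ from rest until some $|v_j|$ first reaches one. Its later behavior is arbitrary.

This allows any anti-windup scheme that is triggered by saturation, even a centralized one.

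**Definition 2.** A strategy is *decentralized with gain $L\ge1$* if $v_i=\mathcal C_i(x_i)$, where $\mathcal C_i$ maps continuous signals to continuous $[-1,1]$-valued signals and

$$|\mathcal C_i(x)(t)-\mathcal C_i(x')(t)|\le L\sup_{0\le\tau\le t}e^{L(t-\tau)}|x(\tau)-x'(\tau)|.$$

The maps $\mathcal C_i$ may depend on $i$, $n$ and $B$, but not on $w$.

This includes time-varying state-space controllers with uniformly bounded Lipschitz constants. In particular it includes (2) with $z(0)=0$ and one fixed tuple from $\mathcal P$. For that strategy $E^0\le E_\phi$.

## 3 Main Results

Throughout, $t\ge1$ and $0\le\delta\le1$. We begin with a guarantee that holds for every valve and is exact for the loop of [1].

**Theorem 1 (Rate for Arbitrary Valves).** *Under Assumption 1 there is $C=C(\mathcal P,b,\phi)$ such that*

$$E_\phi(t,\delta)\le C\,(t^{-1/2}+\delta^{1/3}).$$

*For $\phi(u)=u$ there is also $c>0$ such that $E_\phi(t,\delta)\ge c\,(t^{-1/2}+\delta^{1/3})$.*

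Our central result identifies the valves that attain the order $t^{-1}+\delta^{1/2}$.

**Theorem 2 (Rate for Curved Valves).** *Let Assumption 1 hold. If $\phi''$ has no zero in $[-1,1]$, there is $C=C(\mathcal P,b,\phi)$ such that*

$$E_\phi(t,\delta)\le C\,(t^{-1}+\delta^{1/2}).$$

*If $\phi''$ has a zero in $[-1,1]$, then $\limsup_{t\to\infty}tE_\phi(t,0)=\infty$.*

The upper bounds in both theorems also hold with $|G|$ in place of $G$. The next result shows that richer linear dynamics cannot replace curvature.

**Theorem 3 (Limits of Linear Control).** *Consider a linear strategy with transfer function $K$.*

*(i) If $K$ is real rational and proper, then $E^0(t,\delta)\ge c\,(t^{-1/2}+\delta^{1/3})$ for some $c>0$ that depends on $a$ and the strategy.*

*(ii) Let $K$ be any real causal transfer function for which the unsaturated loop has an integrable impulse response from $w$ to $(x,v)$ on every ring. Then no bound $E^0(t,\delta)\le C\,(t^{-1}+\delta^{1/2})$ holds.*

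Finally, the order in Theorem 2 cannot be improved.

**Theorem 4 (Limit of Decentralized Control).** *Every decentralized strategy with gain $L$ satisfies $E^0(t,\delta)\ge c\,(t^{-1}+\delta^{1/2})$, where $c=c(a,L)>0$.*

**Remark 1.** These statements concern the worst case, and the networks in the lower bounds grow with $t$ and $1/\delta$. We do not claim that a curved valve is faster on each individual network, and we have not optimized the constants.

## 4 Illustrative Example

This section is not used in the proofs. Consider the limiting tuning $r_i=a_ip_i$ with $p_i=1$, a constant disturbance, and an unsaturated exponential valve $v_i=e^{u_i}$. Then $\dot u=-(Bv+w)$.

Let $\Phi_i$ be the maximum of $-t^2\dot v_i(t)$ on $[0,T]$. Suppose it is attained at $t_i$, and put $Y_i=-t_i\dot u_i(t_i)\geq 0$. The derivative of $-t^2\dot v_i$ is non-negative at $t_i$, which gives

$$Y_i^2-2Y_i\le-t_i^2\ddot u_i(t_i)=t_i^2(B\dot v(t_i))_i\le-(B\Phi)_i.$$

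Column dominance yields $\sum_i\eta_i(Y_i^2-2Y_i)\le0$, and hence $\sum_i\eta_iY_i\le2\sum_i\eta_i$. If $v_i\le\bar v$ on $[0,T]$, then $\Phi_i\le T\bar vY_i$, and so

$$\sum_i\eta_i\,(\dot v_i(T))_-\le\frac{2\bar v}{T}\sum_i\eta_i .$$

The valves thus close at an average speed $O(1/T)$, whatever the network. The decisive term $Y_i^2$ comes from the curvature and is absent for a linear valve.

In the full loop, $\dot v_i$ jumps when a valve leaves saturation, and the integrator adds memory. Section 6 therefore replaces $-\dot v_i$ by the distance of $v_i$ below a moving average.

## 5 Proof of the Rate for Arbitrary Valves

Put $k_i=r_i/p_i$, $d_i=a_i/k_i-1>0$ and $m_i=a_ip_is_i$. Introduce the signals

$$\zeta_i=-r_iz_i,\qquad q_i=\operatorname{sat}(u_i),\qquad h_i=\operatorname{dz}(u_i),\qquad g_i=q_i+(1-p_is_i)h_i .$$

Since $u_i-\zeta_i=-p_ix_i$, the loop (1)–(2) is equivalent to

$$\dot\zeta_i=k_i(g_i-\zeta_i),\qquad \dot u_i+d_i\dot\zeta_i+m_ih_i=-p_i(Bv+w)_i. \tag{3}$$

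We will also use

$$\dot z_i=-r_is_iz_i+(1-p_is_i)x_i-s_iq_i. \tag{4}$$

Write (3) as $\dot X=F_t(X)$ with $X=(u,\zeta)$. Following [2], we use the norm

$$\|X\|=\sum_i\frac{\eta_i}{p_i}\big(|u_i|+d_i|\zeta_i|\big).$$

Let $\beta_i=1+\sum_j|B_{ij}|$. The next three lemmas hold under Assumptions 1 and 2 and are proved in the appendix.

**Lemma 1.** *The signals $x_i,z_i,u_i,\zeta_i$ and their derivatives are bounded by $C\beta_i$ at all times, and $\sum_i\gamma_i\beta_i\le C$.*

**Lemma 2.** *There is a constant $\Lambda\ge2$ such that $I+F_t/\Lambda$ is nonexpansive. Moreover $\|F_t(X)-F_\tau(X)\|\le C\delta|t-\tau|$. For $\tau\le t$ and any $C^1$ curve $\tilde X$,*

$$\|X(t)-\tilde X(t)\|\le\|X(\tau)-\tilde X(\tau)\|+\int_\tau^t\|\dot{\tilde X}-F_{t'}(\tilde X)\|\,dt', \tag{5}$$

$$\|\dot X(t)\|\le\|\dot X(\tau)\|+C\delta(t-\tau). \tag{6}$$

**Lemma 3.** *$|G(t)|\le C\|\dot X(t)\|$.*

The initial state enters the upper bounds only through Lemma 1, so we may shift the time origin freely. The following proof is a continuous barrier version of the two-time recursion in [4, 5], with a drift term added.

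**Proof of Theorem 1.** The lower bound is a case of Theorem 3(i). For the upper bound, rescale time by $\Lambda$ and put $Y=X+\dot X$. By Lemmas 1 and 2 there is a constant $D$ such that

$$f_1(\tau,t):=\|X(t)-X(\tau)\|,\qquad f_2(\tau,t):=\|Y(t)-X(\tau)\|$$

satisfy $f_2\le D$ and $\|Y(t)-Y(\tau)\|\le f_1(\tau,t)+D\delta|t-\tau|$.

Take a window $[0,H]$ with $\delta H^{3/2}\le1$, and work in the region $0\le\tau\le t\le H$, $t-\tau\le\sqrt H$. We have

$$(\partial_t+1)(X(t)-X(\tau))=Y(t)-X(\tau),\qquad(\partial_\tau+1)(Y(t)-X(\tau))=Y(t)-Y(\tau).$$

With $\tau_0=(t-\sqrt H)_+$, integration gives

$$
\begin{aligned}
f_1(\tau,t)&\le\int_\tau^te^{t'-t}f_2(\tau,t')\,dt',\\
f_2(\tau,t)&\le De^{\tau_0-\tau}+\int_{\tau_0}^\tau e^{\tau'-\tau}\Big(f_1(\tau',t)+\frac DH\Big)d\tau'.
\end{aligned}\tag{7}
$$

Define

$$\bar f_1=D\Big(1-\frac\tau H+\frac{2(t-\tau)}{\sqrt H}-\frac{(t-\tau)^2}{H}\Big),\qquad \bar f_2=(\partial_t+1)\bar f_1 .$$

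Then $\bar f_1(\tau,\tau)\ge0$, $\bar f_2(\tau_0,t)\ge\bar f_1(\tau_0,t)\ge D$, and $(\partial_\tau+1)\bar f_2=\bar f_1+D/H$. Hence $\bar f_1,\bar f_2$ satisfy (7) with the inequalities reversed.

Let $\varepsilon$ be the maximum of $(f_1-\bar f_1)_+$ and $(f_2-\bar f_2)_+$ over the region. Subtraction gives $\varepsilon\le(1-e^{-\sqrt H})\varepsilon$, so $\varepsilon=0$. Therefore

$$\|\dot X(H)\|=f_2(H,H)\le 2D/\sqrt H .$$

For a given original time $t$, choose the window that ends there and has length $H=\min(\Lambda t,\delta^{-2/3})$. Lemma 3 completes the proof. ∎

## 6 Proof of the Rate for Curved Valves

### 6.1 A one-sided estimate

Suppose $\phi''$ has no zero. Changing the sign of all signals replaces $\phi(u)$ by $-\phi(-u)$, so we may assume $\phi''>0$. Then $\psi''\le-2\kappa$ for some $\kappa>0$.

Fix $\epsilon\in(0,1]$ such that $\epsilon pb\le m/2$ on $\mathcal P$, and define

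$$y_i=v_i+\epsilon(h_i)_+,\qquad \mathcal L_i=\dot u_i+d_i\dot\zeta_i+m_ih_i-\epsilon p_iB_{ii}(h_i)_+ .$$

By (3),

$$\mathcal L_i/p_i=-B_{ii}y_i+\sum_{j\ne i}|B_{ij}|v_j-w_i. \tag{8}$$

As a function of $u$, the signal $y$ is non-decreasing and Lipschitz, with slope bounded away from zero on $[-1,\infty)$. The slope of $g$ lies in $[1-ps,1]$. Hence there is $\alpha\ge1$, uniform on $\mathcal P$, such that for $u\ge-1$, $u'\in\mathbb R$ and $Y=y(u')-y(u)$,

$$\max\{u'-u,\ g(u')-g(u)\}\le\alpha Y_+-\alpha^{-1}Y_- . \tag{9}$$

Now fix $\lambda>0$ such that, on $\mathcal P$,

$$(1+\alpha^2)\lambda\le k,\qquad(1+2d)\lambda\le m/4. \tag{10}$$

For a continuous signal $f$ and $t_0\le t_1$, let

$$\ell_{t_0,t_1}(f)=e^{-\lambda(t_1-t_0)}f(t_0)+\int_{t_0}^{t_1}\lambda e^{-\lambda(t_1-\tau)}f(\tau)\,d\tau-f(t_1).$$

This is a probability average of $f$ over $[t_0,t_1]$ minus its final value. For Lipschitz $f$ it equals $-\int_{t_0}^{t_1}e^{-\lambda(t_1-\tau)}\dot f\,d\tau$. Consequently, for $t_0\le\tau\le t_1$ and for $f\in C^1$ respectively,

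$$\ell_{t_0,t_1}=e^{-\lambda(t_1-\tau)}\ell_{t_0,\tau}+\ell_{\tau,t_1}, \tag{11}$$

$$\ell_{t_0,t_1}(\dot f)+\lambda\ell_{t_0,t_1}(f)=e^{-\lambda(t_1-t_0)}\dot f(t_0)-\dot f(t_1). \tag{12}$$

For a horizon $T\ge1$, put

$$\Phi(f)=\max_{0\le t_0\le t_1\le T}t_0^2\,\ell_{t_0,t_1}(f)\ge0,\qquad\Phi_i=\Phi(y_i).$$

If $u_i(t_1)>1$, then $\ell_{t_0,t_1}(v_i)\le0$. Otherwise $\ell_{t_0,t_1}(v_i)\le\ell_{t_0,t_1}(y_i)$, because $v_i\le y_i$ with equality at $t_1$. Thus

$$\Phi(v_i)\le\Phi_i. \tag{13}$$

**Lemma 4.** *For each $i$ there is a pair $(t_0,t_1)$ attaining $\Phi_i$ such that*

$$t_0^2\,\ell_{t_0,t_1}(\mathcal L_i)\ge c\,\Phi_i/T-C\beta_i .$$

**Proof.** If $\Phi_i=0$, take $t_0=t_1=0$. Otherwise take a maximizing pair in which $t_1$ is as small as possible for the given $t_0$. Then $0<t_0<t_1$. Drop the index $i$ and write

$$\ell=\ell_{t_0,t_1},\qquad M=\ell(y)>0,\qquad e_\lambda=e^{-\lambda(t_1-t_0)}.$$

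For $\tau\in[t_0,t_1]$ let $M_f(\tau)=\ell_{t_0,\tau}(f)$. The moving average $\bar f=f+M_f$ satisfies $\dot{\bar f}=-\lambda M_f$.

*Step 1: the signal on $[t_0,t_1]$.* By the choice of $t_1$, $M_y(\tau)<M$ for $\tau<t_1$. Maximality also gives $\tau^2\ell_{\tau,t_1}(y)\le t_0^2M$, so $\ell_{\tau,t_1}(y)\le M$. Then (11) shows $M_y\ge0$. Hence $\bar y$ is non-increasing, and for $\tau<t_1$,

$$y(\tau)=\bar y(\tau)-M_y(\tau)>\bar y(t_1)-M=y(t_1)\ge-1 .$$

By continuity, $u(\tau)\ge u(t_1)\ge-1$ on $[t_0,t_1]$. In particular $h\ge0$ there, and $\ell$ is non-negative on every non-decreasing function of $u$. We also get $M=\ell(v)+\epsilon\ell(h)$.

*Step 2: the curvature term.* We claim that

$$-\dot u(t_1)-\lambda\ell(q)\ge\lambda\kappa\,\ell(v)^2. \tag{14}$$

If $u(t_1)\ge1$, then $q=v=1$ on the interval and $\dot u(t_1)\le0$, so (14) holds.

If $u(t_1)<1$, the left derivative of $M_y$ at $t_1$ is $-\lambda M-\phi'(u(t_1))\dot u(t_1)$, and it is non-negative. Since $M\ge\ell(v)$,

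$$-\dot u(t_1)\ge\lambda\psi'(v(t_1))\,\ell(v).$$

Since $q=\psi(v)$,

$$q(\tau)-q(t_1)\le\psi'(v(t_1))\big(v(\tau)-v(t_1)\big)-\kappa\big(v(\tau)-v(t_1)\big)^2 .$$

Averaging and Jensen's inequality give $\ell(q)\le\psi'(v(t_1))\ell(v)-\kappa\ell(v)^2$, which proves (14). From (12) and $u=q+h$ we conclude that

$$\ell(\dot u)\ge e_\lambda\dot u(t_0)+\lambda\kappa\,\ell(v)^2-\lambda\ell(h). \tag{15}$$

*Step 3: the integrator term.* We first show that

$$M_q(\tau)\le M_q(t_1)\qquad\text{on }[t_0,t_1]. \tag{16}$$

We have $q=\psi(\min(y,1))$. Up to an additive constant,

$$q=\psi'(1)\min(y,1)+\int_{-1}^1(-\psi''(\vartheta))\min(y,\vartheta)\,d\vartheta .$$

The coefficients are positive, so it suffices to prove (16) for $f=\min(y,\vartheta)$.

If $y(\tau)\ge\vartheta$, then $M_f(\tau)\le0\le M_f(t_1)$. If $y(\tau)<\vartheta$, then also $y(t_1)<\vartheta$. With $\chi=(y-\vartheta)_+$, we then have $M_f=M_y-\bar\chi$ at both $\tau$ and $t_1$. Jensen's inequality and $\bar y\ge y$ give $\bar\chi\ge(\bar y-\vartheta)_+\ge\chi$, so $\bar\chi$ is non-increasing. Thus $M_f(\tau)\le M-\bar\chi(t_1)=M_f(t_1)$, and (16) follows.

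Let $\ell^k$ and $e_k$ denote $\ell$ and $e_\lambda$ with $\lambda$ replaced by $k$. Since $-\dot q=\dot M_q+\lambda M_q$ and $M_q(t_0)=0$, integration by parts gives

$$\ell^k(q)=M_q(t_1)-(k-\lambda)\int_{t_0}^{t_1}e^{-k(t_1-\tau)}M_q(\tau)\,d\tau\ge\frac\lambda k\,\ell(q).$$

The inequality uses (16) and $M_q(t_1)=\ell(q)\ge0$. By Step 1, $\ell^k(h)\ge0$. Therefore $k\ell^k(g)-\lambda\ell(g)\ge-\lambda\ell(h)$.

Apply (12) to $\zeta=g-\dot\zeta/k$, once with rate $\lambda$ and once with rate $k$, and subtract:

$$(1-\lambda/k)\,\ell(\dot\zeta)=(e_\lambda-e_k)\dot\zeta(t_0)+k\ell^k(g)-\lambda\ell(g).$$

As $\lambda\le k/2$, it follows that

$$\ell(\dot\zeta)\ge-2e_\lambda\,(\dot\zeta(t_0))_--2\lambda\ell(h). \tag{17}$$

*Step 4: the terms at $t_0$.* For $\tau\in[t_0/2,t_0]$, maximality and (11) give $\tau^2(e_\lambda\ell_{\tau,t_0}(y)+M)\le t_0^2M$. On this range $t_0^2/\tau^2-1\le6(t_0-\tau)/t_0$, so

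$$\ell_{\tau,t_0}(y)\le\nu\,(t_0-\tau),\qquad\nu:=\frac{6M}{e_\lambda t_0}.$$

Put $Y(\varrho)=y(t_0-\varrho)-y(t_0)$ for $0\le\varrho\le t_0/2$. The last inequality reads

$$e^{-\lambda\varrho}Y(\varrho)+\int_0^\varrho\lambda e^{-\lambda\varrho'}Y(\varrho')\,d\varrho'\le\nu\varrho,$$

and it implies

$$Y_+(\varrho)\le\nu\varrho e^{\lambda\varrho}+\lambda\int_0^\varrho e^{\lambda(\varrho-\varrho')}Y_-(\varrho')\,d\varrho'. \tag{18}$$

The integral is $o(\varrho)$ as $\varrho\to0$, so (9) gives $-\dot u(t_0)\le\alpha\nu$.

Next let $I_\pm=\int_0^{t_0/2}ke^{-k\varrho}Y_\pm(\varrho)\,d\varrho$. Integrating (18) and using (10),

$$I_+\le\frac{k\nu}{(k-\lambda)^2}+\frac{\lambda}{k-\lambda}I_-\le\frac{4\nu}k+\frac{I_-}{\alpha^2}.$$

Solve $\dot\zeta=k(g-\zeta)$ on $[t_0/2,t_0]$. By (9) and Lemma 1,

$$-\frac{\dot\zeta(t_0)}k=\zeta(t_0)-g(t_0)\le C\beta e^{-kt_0/2}+\alpha I_+-\frac{I_-}\alpha\le C\beta e^{-kt_0/2}+\frac{4\alpha\nu}k .$$

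Altogether,

$$e_\lambda(\dot u(t_0))_-+e_\lambda(\dot\zeta(t_0))_-\le CM/t_0+C\beta e^{-kt_0/2}. \tag{19}$$

*Step 5: conclusion.* Insert (15), (17) and (19) in the definition of $\mathcal L$. The coefficient of $\ell(h)$ is at least $m/2-(1+2d)\lambda\ge m/4$. Since $t_0^2e^{-kt_0/2}$ is bounded,

$$t_0^2\ell(\mathcal L)\ge c\,t_0^2\big(\ell(v)^2+\ell(h)\big)-Ct_0\big(\ell(v)+\ell(h)\big)-C\beta .$$

By Young's inequality and $0\le\ell(h)\le C\beta$, the middle term can be dropped if we halve $c$ and enlarge $C$. Finally,

$$t_0^2\ell(v)^2\ge t_0\ell(v)-1\ge t_0^2\ell(v)/T-1,\qquad\ell(h)\ge\epsilon\ell(h)/T .$$

As $\Phi_i=t_0^2(\ell(v)+\epsilon\ell(h))$, the lemma follows. ∎

### 6.2 Sufficiency of curvature

**Proof of the upper bound in Theorem 2.** Given $t\ge1$, set $T=\min(t,\delta^{-1/2})\geq 1$ and move the time origin to $t-T$. By Lemma 3 it suffices to prove $\|\dot X(T)\|\le C/T$.

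Apply $t_0^2\ell_{t_0,t_1}$ to (8), using for each agent its own pair from Lemma 4. By (13) and $|\ell_{t_0,t_1}(w_i)|\le\delta/\lambda$,

$$\frac{c\,\Phi_i/T-C\beta_i}{p_i}\le-B_{ii}\Phi_i+\sum_{j\ne i}|B_{ij}|\Phi_j+\frac{\delta T^2}\lambda .$$

Multiply by $\eta_i$ and sum. The terms containing $B$ have a non-positive sum by column dominance. Since $\delta T^2\le1$, Lemma 1 gives

$$\sum_i\gamma_i\Phi_i\le CT. \tag{20}$$

Let $\tau_*=1/(2\Lambda)$ and $\Delta f(\tau)=f(\tau+\tau_*)-f(\tau)$. The interval $I=[T/2,T-\tau_*]$ has length at least $T/4$. For $\tau\in I$, (13) gives

$$-\Delta v_i(\tau)=\ell_{\tau,\tau+\tau_*}(v_i)+\lambda\int_\tau^{\tau+\tau_*}\ell_{\tau,\tau'}(v_i)\,d\tau'\le C\Phi_i/T^2 .$$

Also $\int_I\Delta v_i\le2\tau_*$, because $|v_i|\le1$. Since $|\Delta v_i|=\Delta v_i+2(\Delta v_i)_-$, (20) yields

$$\int_I\sum_i\gamma_i|\Delta v_i|\,d\tau\le C .$$

The same bound holds for $\Delta q$, since $\psi$ is Lipschitz. It holds for $B\Delta v$ by column dominance and $B_{ii}\le b$, and for $\Delta w$ because $\delta T\le1$.

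By (1), each $\Delta x_i$ is the output of a uniformly stable scalar filter driven by $(B\Delta v+\Delta w)_i$. By (4), each $\Delta z_i$ is the output of such a filter driven by $\Delta x_i$ and $\Delta q_i$. Lemma 1 bounds their values at $T/2$. Therefore

$$\int_I\|\Delta X\|\,d\tau\le C. \tag{21}$$

The map $F_t$ is $2\Lambda$-Lipschitz. With (6), this gives

$$\|\dot X(\tau+\varrho)-\dot X(\tau)\|\le2\Lambda\varrho\|\dot X(\tau)\|+C\delta,\qquad0\le\varrho\le\tau_* .$$

Integration in $\varrho$ shows $\|\Delta X(\tau)\|\ge\frac{\tau_*}2\|\dot X(\tau)\|-C\delta$. Using (6) again,

$$\|\dot X(T)\|\le C\|\Delta X(\tau)\|+C\delta T\qquad(\tau\in I).$$

Average over $I$ and use (21) and $\delta T\le1/T$. ∎

### 6.3 Necessity of curvature

**Proof of the second claim in Theorem 2.** If $\phi''$ has a zero, so does $\psi''$. For small $\varepsilon>0$, choose $v^\circ$ within $3\varepsilon$ of this zero such that $V=[v^\circ-2\varepsilon,v^\circ+2\varepsilon]\subset(-1,1)$. Then $\omega:=\varepsilon+\max_V|\psi''|$ tends to zero with $\varepsilon$.

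Take a ring of identical agents with equal weights, with $\theta=2\pi/n\le\varepsilon\omega$ and $\rho=1-\theta^2$. Let $w_i=-(1-\rho)v^\circ$, so that $J(w)=0$. With $\nu=r/(a\psi'(v^\circ))$, define a travelling wave $\tilde X=(\tilde u,\tilde\zeta)$ by

$$\tilde v_i=v^\circ+\varepsilon\cos(\theta(i-\nu t)),\qquad\tilde u_i=\psi(\tilde v_i),\qquad\tilde\zeta_i=\tilde u_i-\dot{\tilde u}_i/k .$$

The $\zeta$-components of $\dot{\tilde X}-F(\tilde X)$ are $-\ddot{\tilde u}_i/k=O(\varepsilon\theta^2)$. The $u$-components are

$$\frac ak\dot{\tilde u}_i+p(B\tilde v+w)_i=p\varepsilon\theta\sin(\theta(i-\nu t))\Big(\frac{\psi'(\tilde v_i)}{\psi'(v^\circ)}-1\Big)+O(\varepsilon\theta^2)=O(\varepsilon^2\omega\theta).$$

Start the loop at $X(0)=\tilde X(0)$. For small $\varepsilon$ this satisfies Assumption 2 and lies in the box $\psi(V)^{2n}$. On the faces of this box the vector field (3) never points outward, so the box is invariant. Thus no valve saturates, and $\dot z=x$. By (5),

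$$\|X(t)-\tilde X(t)\|\le C\varepsilon^2\omega\theta t .$$

Over any half period $\pi/(\nu\theta)$, the components $\tilde\zeta_i$ change in absolute value by at least $c\varepsilon$ on average over $i$. Let $t_*=c_1/(\varepsilon\omega\theta)$, where $c_1$ is a sufficiently small constant. For small $\varepsilon$ the half period is at most $t_*$. The error bound then shows that the $z_i$ also change by at least $c\varepsilon$ on average over $[t_*,t_*+\pi/(\nu\theta)]$.

Since $\dot z=x$, we have $G\ge c\varepsilon\theta$ somewhere in this interval. Hence $t_*E_\phi(t_*,0)\ge c/\omega\to\infty$, while $t_*\to\infty$. ∎

## 7 Proof of the Limits of Linear Control

Here $\mathrm j=\sqrt{-1}$ and $\sigma$ is the Laplace variable. On a ring, let $\theta\notin\pi\mathbb Z$ be a multiple of $2\pi/n$, and put $\mu=1-\rho e^{-\mathrm j\theta}$. Signals of the form

$$(x_i,v_i,w_i)=\operatorname{Re}\big((\mathsf x,\mathsf v,\mu\mathsf w)e^{\mathrm j\theta i}\big)$$

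solve the closed loop, as long as $|\mathsf v|$ has stayed below one, if

$$\dot{\mathsf x}+a\mathsf x=\mu(\mathsf v+\mathsf w),\qquad\mathsf v=-K\mathsf x \tag{22}$$

from rest. If $|\mathsf w|\le1/2$, then $|w_i|\le1$ and $J(w)=0$. Since $|\cos|\ge\cos^2$, we then have $G\ge|\mathsf x|/2$.

**Proof of Theorem 3(i).** We may assume $E^0(t,0)\to0$, since otherwise the claim follows from monotonicity. Write $K/(\sigma+a)=N/D$ with coprime real polynomials, so that $\deg N<\deg D$.

*Step 1: stability and integral action.* Solve (22) with $\mathsf w=1$, and let $S(t)=\max(1,\sup_{[0,t]}|\mathsf v|)$. After division by $2S(t)$, this solution is a true response up to time $t$. Hence

$$|\mathsf x(t)|\le4S(t)E^0(t,0).$$

The function $\mathsf x$ is an exponential polynomial. Suppose its dominant order is $t^le^{\alpha t}$ with $\alpha\ge0$. Then (22) gives $S(t)=O(t^le^{\alpha t})$, and so $\mathsf x=o(t^le^{\alpha t})$, a contradiction.

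Thus $\mathsf x$ and $\mathsf v+1$ decay exponentially. The transform of $\mathsf v+1$ is $D/(\sigma(D+\mu N))$. It follows that $D(0)=0$ and that $D+\mu N$ is Hurwitz for every such $\mu$.

*Step 2: the slow pole.* Take $\theta=2\pi/n\to0$ and $\rho=1-\theta^2$, so that $\mu=\mathrm j\theta+O(\theta^2)$. Both $D+\mu N$ and $D+\bar\mu N$ are Hurwitz. In the limit, $D$ has no root in the open right half-plane.

The imaginary roots of $D$ are simple. Indeed, a root $\sigma_0$ of multiplicity $l$ splits along all $l$ directions given by $(\sigma-\sigma_0)^l\sim c_0\mu$, with $c_0\ne0$. For $l\ge3$ one direction enters the right half-plane. For $l=2$ the limiting directions for $\mu$ and $\bar\mu$ are perpendicular, so again one of them does.

The root of $D+\mu N$ near zero is therefore

$$\sigma_\mu=-c_1\mu+O(\theta^2),\qquad c_1=N(0)/D'(0)\in\mathbb R\setminus\{0\}.$$

In particular $-C\theta^2\le\operatorname{Re}\sigma_\mu<0$. Decompose

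$$\frac{N}{D+\mu N}=\frac{c_\mu}{\sigma-\sigma_\mu}+Q_\mu,\qquad c_\mu=c_1+O(\theta).$$

The poles of $Q_\mu$ near the imaginary axis are simple, stable and bounded away from zero, with bounded residues. The rest of $Q_\mu$ has an impulse response that decays exponentially, uniformly in $\mu$. This follows from a contour integral around the stable roots of $D$. So for $\mathsf w=\nu e^{\mathrm j\omega t}$ with $|\nu|\le1$ and $\omega=O(\theta)$,

$$\mathsf v(t)=\nu\mu c_\mu\frac{e^{\sigma_\mu t}-e^{\mathrm j\omega t}}{\mathrm j\omega-\sigma_\mu}+O(\theta)\qquad\text{uniformly in }t\ge0. \tag{23}$$

*Step 3: two disturbances.* For $\nu=1$ and $\omega=0$, (23) gives $\mathsf v+\mathsf w=e^{\sigma_\mu t}+O(\theta)$. By (22), $|\mathsf x(\theta^{-2})|\ge c\theta$.

For $\nu=\theta$ and $\omega=\operatorname{Im}\sigma_\mu+\theta^2$, the denominator in (23) has exact order $\theta^2$. As $t\to\infty$,

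$$\mathsf v+\mathsf w=\kappa_\theta e^{\mathrm j\omega t}+O(\theta)+o(1),\qquad c\le|\kappa_\theta|\le C .$$

Hence $\liminf_{t\to\infty}|\mathsf x(t)|\ge c\theta$, while the drift is $|\mu\dot{\mathsf w}|=O(\theta^3)$.

In both cases $\mathsf v$ is bounded uniformly in $t$ and $\theta$. Multiplying by a small fixed constant avoids saturation and gives

$$E^0(\theta^{-2},0)\ge c\theta,\qquad E^0(t,\theta^3)\ge c\theta\quad\text{for all }t .$$

This holds for $\theta=2\pi/n$ and all large $n$. Monotonicity of $E^0$ proves the claim. ∎

For part (ii) we use two standard facts [14, Chapters I–II]. The boundary values of a positive harmonic function on a half-plane are locally integrable. The boundary values of a nonzero bounded analytic function are nonzero almost everywhere.

**Proof of Theorem 3(ii).** Let $\Theta=K/(\sigma+a+K)$ and $\xi=1-\mu$. The case $\rho=0$ shows that $\Theta$ is the transform of an integrable function. In (22), the transfer functions from $\mu\mathsf w$ to $\mathsf v$ and to $\mathsf x$ are

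$$-\frac{\Theta}{1-\xi\Theta},\qquad\frac{1-\Theta}{(\sigma+a)(1-\xi\Theta)}.$$

By hypothesis $\xi\Theta\ne1$ on the closed right half-plane, and the available $\xi$ are dense in the unit disc. Since $\Theta(+\infty)=0$, the open mapping theorem gives $|\Theta|<1$ in the open half-plane. Thus

$$U=\operatorname{Re}\frac{1+\Theta}{1-\Theta}=\frac{1-|\Theta|^2}{|1-\Theta|^2}$$

is positive and harmonic there, and $\Theta(\mathrm j\omega)\ne1$ for almost every $\omega$.

Suppose the bound in (ii) holds. Fix $\omega\in(0,1]$ with $\Theta_0=\Theta(\mathrm j\omega)\ne1$. Take $\xi$ close to $\overline{\Theta_0}$, and set $\alpha=|1-\xi\Theta_0|/8>0$. Since $1-|\Theta_0|^2\le2|1-\Theta_0|$, we have $\alpha\le|\mu|/2$ once $\xi$ is close enough. Apply

$$\mu\mathsf w=\alpha\,\chi(\varepsilon t)\,e^{\mathrm j\omega t},$$

where $\chi$ rises smoothly from $0$ to $1$ on $[0,1]$ and then stays constant.

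The impulse responses are integrable, so $\sup_t|\mathsf v|\le1/8+o(1)$ as $\varepsilon\to0$. For small $\varepsilon$ no valve saturates and the drift is at most $2\alpha\omega$. Moreover $|\mathsf x(t)|\to|1-\Theta_0|/(8|\mathrm j\omega+a|)$. Letting $t\to\infty$ in the assumed bound gives $|1-\Theta_0|^2\le C\alpha\omega$.

Now let $\xi\to\overline{\Theta_0}$. We obtain $U(\mathrm j\omega)\ge c/\omega$ for almost every $\omega\in(0,1]$, which contradicts local integrability. ∎

## 8 Proof of the Limit of Decentralized Control

**Proof of Theorem 4.** Let $H\ge\max(1,2/a)$ and $t_0\ge0$. Take a path with $n=2\lceil4LH\rceil+6$ agents and $\rho=1-1/n$.

Let $\chi$ take values in $[0,1/n]$, vanish on $[0,t_0)$, and equal $1/n$ from time $t_0+H/2$ on. Consider the two disturbances

$$w_i^\pm=\pm\chi\quad(i\le n/2),\qquad w_i^\pm=0\quad(i>n/2).$$

Both have $J=0$, because $|(B^{-1}w^\pm)_i|\le1/2$. The gain bound gives unique solutions by Picard iteration. Let $\Delta$ denote the difference between the two solutions, which vanishes up to time $t_0$.

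Put $\xi_i=\sup_{\tau\ge t_0}e^{-4L(\tau-t_0)}|\Delta v_i(\tau)|\le2$. For $i>n/2$, the plant equation gives

$$|\Delta x_i(\tau)|\le e^{4L(\tau-t_0)}\frac{\xi_i+\xi_{i-1}}{4L}.$$

The gain bound then gives $\xi_i\le(\xi_i+\xi_{i-1})/4$, that is, $\xi_i\le\xi_{i-1}/3$. Hence on $[t_0,t_0+H]$,

$$|\Delta v_n|\le2\cdot3^{-n/2}e^{4LH}\le2/27 .$$

In the sum $S=\sum_i\rho^{n-i}\Delta x_i$ all other valves cancel:

$$\dot S+aS=\Delta v_n+2\chi\sum_{i\le n/2}\rho^{n-i}.$$

The last term is non-negative. Since $\rho^{n-1}\ge e^{-1}$, it is at least $e^{-1}$ after time $t_0+H/2$. Therefore

$$aS(t_0+H)\ge e^{-1}(1-e^{-1})-2/27>1/7 .$$

So one of the two solutions has $G(t_0+H)\ge1/(14an)\ge c/H$.

First take $t_0=0$, $\chi\equiv1/n$ and $H=\max(t,2/a)$. This gives $E^0(t,0)\ge c/t$.

If $\delta>0$, take instead $t_0=t$ and $H=\max(\delta^{-1/2},2/a)$. Choose $\chi$ to be $C^1$ with slope at most $4/(nH)\le\delta$. This gives $E^0(t,\delta)\ge c\sqrt\delta$. The two bounds together prove the theorem. ∎

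## 9 Conclusions

We determined the order of the worst-case excess cost of the decentralized PI-controller of [1], over M-matrix networks with bounded local data and column-dominant weights. With linear valves it is $t^{-1/2}+\delta^{1/3}$, and no common finite-order linear time-invariant law improves this order. A valve characteristic with nowhere vanishing curvature gives $t^{-1}+\delta^{1/2}$ under the same tuning rules. This is the best order available to decentralized controllers of uniformly bounded gain.

We have not determined the exact rate for characteristics with an inflection point, or the best rate of infinite-order linear controllers. It also remains to find sharp constants, which could guide the choice of curve and gains, and to treat the nonlinear interconnections of [2].

## Appendix

**Proof of Lemma 1.** Since $|v_j|\le1$, equation (1) gives $|x_i|,|\dot x_i|\le C\beta_i$. Equation (4) then gives the same bound for $z_i$ and $\dot z_i$. The signals $u_i$ and $\zeta_i$ are linear combinations of $x_i$ and $z_i$. Finally, column dominance gives

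$$\sum_{i,j}\eta_i|B_{ij}|\le2\sum_j\eta_jB_{jj}\le C .\qquad∎$$

**Proof of Lemma 2.** For two states $X$ and $X'$, write the increments of $v_i$, $h_i$ and $g_i$ as bounded non-negative multiples of the increment of $u_i$. By (3),

$$F_t(X)-F_t(X')=\mathcal J(X-X'),$$

where $\mathcal J$ has non-negative off-diagonal entries. Its diagonal entries are at least $-\Lambda$ for a constant $\Lambda\ge2$.

With the weights of the norm, the entries of $\mathcal J(X-X')$ sum to

$$-\sum_i\frac{\eta_im_i}{p_i}(h_i-h_i')-\eta^\top B(v-v').$$

As $\eta^\top B\ge0$, the weighted column sums of $\mathcal J$ are non-positive. So $I+\mathcal J/\Lambda$ is a non-negative matrix of induced norm at most one. The dependence of $F_t$ on $t$ is through $w$ only, which gives the second claim.

For (5), let $R=\dot{\tilde X}-F_t(\tilde X)$. The derivative of $e^{\Lambda t}(X-\tilde X)$ has norm at most $e^{\Lambda t}(\Lambda\|X-\tilde X\|+\|R\|)$, and Gronwall's inequality applies. For (6), use (5) with $\tilde X(t)=X(t+\varepsilon)$, divide by $\varepsilon$, and let $\varepsilon\to0$. ∎

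**Proof of Lemma 3.** We use [1, Theorem 3]. It states that if the gains are positive, $\Gamma A^{-1}B$ is a strictly column-dominant M-matrix, the disturbance $\hat w$ is constant and $\phi(u)=u$, then every equilibrium of (1)–(2) has $\|\Gamma x\|_1=J(\hat w)$.

At a fixed time put

$$\hat x=x-\dot z,\qquad\hat w=w-\dot x-A\dot z,\qquad\hat u=v+h .$$

Then $\operatorname{sat}(\hat u)=v$, $\operatorname{dz}(\hat u)=h$, $\hat x_i=-s_ih_i$ and $A\hat x=Bv+\hat w$. With $\hat z_i=-(\hat u_i+p_i\hat x_i)/r_i$, the pair $(\hat x,\hat z)$ is such an equilibrium. Hence $\|\Gamma\hat x\|_1=J(\hat w)$.

The definition of $J$ gives $|J(w)-J(\hat w)|\le\|\Gamma A^{-1}(w-\hat w)\|_1$. Therefore

$$|G|\le2\|\Gamma\dot z\|_1+\|\Gamma A^{-1}\dot x\|_1\le C\|\dot X\| .\qquad∎$$
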